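\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\limdist}{\xrightarrow{\,d\,}}

\title{A logarithmic lower bound for delays along a one-way arterial with exhaustive traffic control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a one-way arterial road with identical, exhaustively controlled intersections, each with volume-to-capacity ratio $\rho<1$. External arrivals are Poisson, headways are equal and deterministic, all-red and travel times are whole numbers of headways, and vehicles do not turn. We prove that, for large $k$, the mean delay in the busiest side-street flow of the $k$-th intersection is at least $c\log k/(1-\rho)$. The bound is uniform in the load, provided that the arrival rates of this flow and of the arterial stay away from zero. Hence, no delay formula for an isolated intersection is correct up to a constant factor along the arterial. For side streets with one flow, we show that the order $\log k$ is exact in Heavy Traffic (HT). If, moreover, there are no all-red times and both streets are equally loaded, we find the HT limit distribution at every intersection. The limiting mean side-street delay at the second intersection is then $\pi^2/6$ times that at the first.
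\end{abstract}

\section{Introduction}

A driver who wants to cross a main road usually has to wait for a platoon that was formed at an earlier traffic light. Most delay formulas for vehicle-actuated signals ignore this, because they describe a single intersection with independent arrivals. A natural policy for such an intersection is \emph{exhaustive} control, which keeps a light green until the queues facing it have gone. We ask what happens when every intersection of a long one-way road uses this policy, and whether the formulas for an isolated intersection then remain correct up to a constant factor.

We first recall the relevant literature. The analysis of exhaustive signals goes back to Darroch et al.\ \cite{darroch}, who treat two crossing Poisson streams. Their model is a polling system with two queues, for which Coffman et al.\ \cite{cpr95,cpr98} prove an averaging principle under HT conditions. Boon et al.\ \cite{boon} allow groups of flows to be served simultaneously. They find that the scaled HT delay in the busiest flow of a group is the product of a uniform and a Gamma random variable, and they turn this limit into a closed-form approximation for all loads. The first extension that they propose concerns intersections in an arterial system, for which they suggest a model with batch arrivals.

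Less is known about sequences of intersections. Boon and Van Leeuwaarden \cite{networks} give a numerical approximation for networks of fixed-cycle signals. The work closest to ours is that of Reiman and Wein \cite{reimanwein}, in which two customer types both pass through a series of exhaustive polling stations. They conjecture that the time-scale decomposition behind the averaging principle holds at all stations. On that basis they compute HT sojourn time distributions, including steady-state ones under product-form conditions and without downstream set-up times. We know of no earlier result showing that the delay at an individual exhaustive intersection diverges with its position along a road.

Our goal is to determine how far the results of \cite{boon} carry over to an arterial. We take Poisson external arrivals, equal deterministic headways, all-red and travel times that are multiples of the headway, and no turning traffic. Let $W_k$ be the delay in the busiest side-street flow of intersection $k$, and let $\rho$ be the common critical volume-to-capacity ratio. There are two contributions. Firstly, we prove that
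\[
\E[W_k]\ \geq\ c\,\frac{\log k}{1-\rho},\qquad k\geq k_0.
\]
The constants depend only on the all-red time and on a positive lower bound for the arrival rates of that flow and of the arterial. Thus the delays diverge along the road even in light traffic, although every intersection is stable and carries the same load. Under a coordinated fixed-cycle plan they stay bounded. Secondly, we show that the order of this bound cannot be improved: if each side street has one flow, then $\limsup_{\rho\uparrow1}(1-\rho)\E[W_k]\leq C\log(k+1)$. If in addition the streets are equally loaded and there are no all-red times, we obtain the limit distribution explicitly.

The reason for the growth is that exhaustive signals in this model can merge platoons, but never split them. Each side street offers a new opportunity for a rare, long interruption, and its effect is carried to all later intersections. In the HT analysis we follow the plan of \cite{reimanwein}: freeze the workloads, study how the upstream cycle drives the downstream cycle, and use a product form for the workloads where one exists. We prove the required averaging for our model. For the general upper bound, where no product form is available, we use a comparison argument from last-passage percolation.

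Section~\ref{sec:model} introduces the model. The lower bound is proved in Section~\ref{sec:lower}, and the HT results in Section~\ref{sec:ht}. Section~\ref{sec:examples} contains two examples, after which we mention some open problems. The appendices deal with stability and with Brownian queues in series.

\section{Model description and notation}\label{sec:model}

Intersections $1,\dots,k$ lie on a one-way, single-lane road, called the \emph{arterial}. Each has two groups in the sense of \cite{boon}: the arterial flow, and the $N\geq1$ flows of a side street. Vehicles enter the arterial according to a Poisson process with rate $\lambda>0$ and pass all intersections. Side-street vehicles arrive according to Poisson processes, cross the arterial and leave. All arrival processes are independent, and each flow is served in order of arrival. The largest arrival rate in a side street is $\nu>0$. In each side street we fix a flow with this rate and call it \emph{dominant}. Every headway equals one time unit. We write
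\[
\rho=\lambda+\nu,\qquad \eps=1-\rho,
\]
and assume that $\eps>0$. Our $\rho$ is the quantity denoted by $L\rho$ in \cite{boon}.

A cycle consists of an arterial green period, an all-red time $R_1$, a side green period and an all-red time $R_2$. Here $R_1$ and $R_2$ are nonnegative integers, and $R=R_1+R_2$. A green period ends when all flows of its group are empty, so it may have length zero. A vehicle that arrives at the very instant at which its green period would end keeps the light green. As in \cite{boon}, a side flow that has emptied stays empty for the rest of the green period, and its vehicles pass without delay. If $R=0$, we insert one unit of all-red time after any arterial green period that leaves the intersection empty, to prevent endless switching.

The signals start at integer times and the travel times are constant integers. All switching therefore occurs at integer times, and we call $(t-1,t]$ \emph{slot} $t$. By shifting the clocks of the intersections, we may assume that a vehicle crossing intersection $j-1$ in slot $t$ can cross intersection $j$ in the same slot. For intersection $j$ and slot $t$ we use the following notation:
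\begin{itemize}
\item $u_j(t)$ and $v_j(t)$ indicate the crossing of an arterial vehicle and of a queued dominant side vehicle, respectively;
\item $\phi_j(t)$ indicates that the side street has green while its dominant flow has already emptied;
\item $x_j(t)$ is the number of arrivals in the dominant side flow.
\end{itemize}
Let $u_0(t)$ be the number of arterial vehicles for which $t$ is the first slot available at intersection~1. The $u_0(t)$ and $x_j(t)$ are independent Poisson variables with means $\lambda$ and $\nu$, and $\phi_j(t)$ is determined before $x_j(t)$ is revealed. We have $u_j+v_j+\phi_j\leq1$. The arterial queue $Q_j$ and the dominant side queue $S_j$ satisfy
\begin{equation}\label{dyn}
\begin{split}
Q_j(t)&=Q_j(t-1)+u_{j-1}(t)-u_j(t),\\
S_j(t)&=S_j(t-1)+(1-\phi_j(t))\,x_j(t)-v_j(t).
\end{split}
\end{equation}
We put $Y_j=Q_1+\dots+Q_j$ and $Y_0=0$. The queue lengths and signal states form a Markov chain on a countable space. A \emph{steady state} is a stationary version of this chain, indexed by $t\in\mathbb Z$.

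\begin{theorem}\label{thm:stable}
If $\rho<1$, then a steady state exists for every $k$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:stable}.
\end{proof}

Our results hold for every steady state, so we do not need uniqueness. Let $W_j$ be the delay of an arbitrary vehicle in the dominant side flow of intersection $j$. For a queued vehicle it includes the headway. By Little's law,
\begin{equation}\label{little}
\E[S_j]/\nu\ \leq\ \E[W_j]\ \leq\ \E[S_j]/\nu+\tfrac12 .
\end{equation}

\section{Arbitrary loads}\label{sec:lower}

A \emph{platoon} at intersection $j$ is the set of arterial vehicles served in one nonempty green period. Equivalently, it is a maximal run of slots with $u_j=1$. In this section we show that platoons must become large as $j$ grows.

Since $Y_j$ is stationary and has increments $u_0-u_j$, arterial vehicles cross every intersection at long-run rate $\lambda$, almost surely. An \emph{arbitrary} arterial vehicle is obtained by conditioning on $u_j(0)=1$. We give this vehicle number $0$, and its successors numbers $1,2,\dots$. We use three standard facts of Palm calculus \cite[Chapter~1]{bb}. The system seen from vehicle $n$ has the same law as seen from vehicle $0$. The mean time between successive crossings is $1/\lambda$. Finally, the law of a characteristic of the vehicle does not depend on the intersection at which the vehicle is selected. Let $\Pi_j$ be the size of the platoon at intersection $j$ that contains an arbitrary vehicle.

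\begin{lemma}\label{lem:platoon}
Every platoon at intersection $j\geq2$ is a union of platoons at intersection $j-1$, so $\Pi_1\leq\Pi_2\leq\dots\leq\Pi_k$. Furthermore,
\begin{equation}\label{palmS}
\E[S_j(0)\mid u_j(0)=1]=\nu\Big(R_2+\frac{\E[\Pi_j]+1}{2}\Big),
\qquad
\E[W_j]\geq\frac{\lambda}{2}\,\E[\Pi_j].
\end{equation}
\end{lemma}
\begin{proof}
Suppose that two vehicles cross intersection $j-1$ in consecutive slots. The second is then present at intersection $j$ when the first has finished crossing it, so the light stays green.

When the $i$-th vehicle of a platoon has crossed, $S_j$ consists of the arrivals in the last $R_2+i$ slots. These arrivals have no influence on the platoon, so their conditional mean is $\nu(R_2+i)$. Given $\Pi_j$, the position of an arbitrary vehicle is uniform on $\{1,\dots,\Pi_j\}$. This proves the identity. The inequality follows from \eqref{little} and $\P(u_j(0)=1)=\lambda$.
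\end{proof}

For $0\leq\beta\leq1$, define
\[
M_j^\beta(t)=\sum_{r=1}^t(1-\phi_j(r))\,(x_j(r)-\beta).
\]
Summing $u_j\leq1-v_j-\phi_j$ over the slots and using \eqref{dyn} gives
\begin{equation}\label{capacity}
\sum_{r=1}^t u_j(r)\ \leq\ (1-\beta)t-M_j^\beta(t)+S_j(t),\qquad t\geq0.
\end{equation}
Our first use of this inequality is to show that a stream with small platoons is regular over long periods.

\begin{lemma}\label{lem:regular}
Condition on $u_j(0)=1$, and let $T_m$ be the slot in which vehicle $m$ crosses intersection $j$. Then
\[
\E\big[((1-\nu)T_m-m)^+\big]\leq\frac{\eps m}{\lambda}+\sqrt{\frac m\lambda}+R+\E[\Pi_j].
\]
\end{lemma}
\begin{proof}
Because $\E[T_m]=m/\lambda$, the variable $(1-\nu)T_m-m$ has mean $\eps m/\lambda$. By \eqref{capacity} with $\beta=\nu$, its negative part is at most $|M_j^\nu(T_m)|+S_j(T_m)$. The process $M_j^\nu$ is a martingale whose increments have conditional variance at most $1$, and $T_m$ is a stopping time. Hence $\E|M_j^\nu(T_m)|\leq\sqrt{m/\lambda}$. Finally, $\E[S_j(T_m)]\leq R+\E[\Pi_j]$ by \eqref{palmS}.
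\end{proof}

We can now prove the lower bound.

\begin{theorem}\label{thm:lower}
For all $\eta>0$ and $R\geq0$ there are constants $c>0$ and $k_0$ with the following property. If $\lambda,\nu\geq\eta$, $\rho<1$ and $k\geq k_0$, then
\[
\E[W_k]\ \geq\ c\,\frac{\log k}{1-\rho},
\]
whatever the number of flows in the side streets.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:platoon} we may assume that $\E[\Pi_k]<\infty$. Define
\[
C_1=4\big(5/\eta+\sqrt{5/\eta}+R+1\big),\qquad C_2=(5+C_1)/\eta,\qquad C_3=C_2(1+C_1)^2/\eta,
\]
and
\[
q=\big\lceil4\max\{\E[\Pi_k],C_2/\eps\}\big\rceil,\qquad m=\lceil4q/\eps\rceil,\qquad T=\lfloor(m+C_1q)/\lambda\rfloor.
\]
Then $1/\eps\leq q$, $m\leq5q/\eps$ and $T\leq C_2q/\eps\leq q^2/4$. We claim that
\begin{equation}\label{step}
\P(\Pi_{j-1}\leq q<\Pi_j)\ \geq\ \tfrac1{16}\,\mathrm e^{-C_3\eps q},\qquad j=2,\dots,k.
\end{equation}

Fix $j$. Let $\P_0$ be the law conditioned on $u_{j-1}(0)=1$, and let $T_m$ refer to intersection $j-1$. Put
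\[
\beta=1-\lambda(1-C_1\eps)^+,\qquad\text{so that}\qquad \beta\leq1,\quad 0<\beta-\nu\leq(1+C_1)\eps.
\]
Let $\P_1$ be obtained from $\P_0$ by raising the Poisson mean of $x_j(1),\dots,x_j(T)$ to $\beta$. This leaves the law of intersections $1,\dots,j-1$ unchanged. Each of the following events has $\P_1$-probability at least $3/4$.
\begin{enumerate}
\item[(a)] The platoon of vehicle $m-q$ at intersection $j-1$ has size at most $q$. This is Markov's inequality, since $\E[\Pi_{j-1}]\leq q/4$.
\item[(b)] $T_m\leq T$. Indeed, the bound in Lemma~\ref{lem:regular} is at most $C_1q/4$. With probability at least $3/4$ we thus have $\lambda T_m\leq(1-\nu)T_m\leq m+C_1q$.
\item[(c)] $\max_{t\leq T}|M_j^\beta(t)|\leq q$. This is Kolmogorov's inequality, since under $\P_1$ the process $M_j^\beta$ is a martingale up to time $T$, with final variance at most $T\leq q^2/4$.
\end{enumerate}

Suppose that (a)--(c) all hold, and that the platoon of vehicle $m-q$ at intersection $j$ also has size at most $q$. This platoon contains neither vehicle $m-2q$ nor vehicle $m$. Let $t$ be the end of the side green period that precedes it. Then $S_j(t)=0$, and vehicles $1,\dots,m-2q$ have crossed intersection $j$ during slots $1,\dots,t$. Vehicle $m$ has not yet arrived, so $t\leq T_m\leq T$. By \eqref{capacity},
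\[
m-2q\ \leq\ (1-\beta)T+q\ \leq\ (1-C_1\eps)^+(m+C_1q)+q.
\]
If $C_1\eps\geq1$, this contradicts $m\geq4q$. Otherwise the right-hand side is at most $m-3C_1q+q$, which is less than $m-2q$. Both cases are impossible.

Let $A$ be the event that the platoon of vehicle $m-q$ has size at most $q$ at intersection $j-1$, and larger than $q$ at intersection $j$. We have shown that $\P_1(A)\geq1/4$. The likelihood ratio $\Lambda=\mathrm d\P_1/\mathrm d\P_0$ satisfies
\[
\E_0[\Lambda^2]=\exp\big(T(\beta-\nu)^2/\nu\big)\leq\mathrm e^{C_3\eps q}.
\]
The Cauchy--Schwarz inequality gives $\P_0(A)\geq\P_1(A)^2/\E_0[\Lambda^2]$, which proves \eqref{step}.

The events in \eqref{step} are disjoint, because $\Pi_j$ is nondecreasing in $j$. Therefore $k-1\leq16\,\mathrm e^{C_3\eps q}$, and
\[
4\eps\,\E[\Pi_k]+4C_2+1\ \geq\ \eps q\ \geq\ \frac1{C_3}\log\frac{k-1}{16}.
\]
The theorem now follows from \eqref{palmS}.
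\end{proof}

\section{Heavy traffic}\label{sec:ht}

We next show that the order in Theorem~\ref{thm:lower} is attained. Throughout this section $N=1$, so that $\phi_j=0$. We fix $R_1$, $R_2$ and $\hat\lambda,\hat\nu>0$ with $\hat\lambda+\hat\nu=1$. We set $\lambda=\hat\lambda\rho$ and $\nu=\hat\nu\rho$, and let $\rho\uparrow1$ with $k$ fixed. The increment $f(t)-f(s)$ of a function is written as $f(s,t)$.

\paragraph{Fluid model.}
The quantities that change slowly in HT are
\[
Z_j=Y_j+S_j,\qquad Z_0=0.
\]
Thus $Z_j$ counts the vehicles that still have to cross intersection $j$, including those queued upstream. In the fluid model we freeze these at values $0=z_0<z_1<\dots<z_k$, and write $D_j=z_j-z_{j-1}$. The counterpart of $Y_j$ is a continuous function $y_j$ on $\mathbb R$, with $y_0=0$ and $y_{j-1}\leq y_j\leq z_j$. It alternates between \emph{rises} with slope $\hat\lambda$ and \emph{falls} with slope $-\hat\nu$. Each rise ends at height $z_j$. Each fall ends on the graph of $y_{j-1}$, but not in the interior of a fall of $y_{j-1}$. Define
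\begin{equation}\label{ceil}
p_1=D_1,\qquad p_j=p_{j-1}\lceil D_j/p_{j-1}\rceil,\quad j\geq2.
\end{equation}

\begin{lemma}\label{lem:fluid}
Suppose that none of $D_2,\dots,D_k$ is an integer multiple of $D_1$. Then each $y_j$ is a periodic sawtooth between $z_j-p_j$ and $z_j$. Moreover,
\begin{equation}\label{maxbound}
\max_{j\leq k}D_j\ \leq\ p_k\ \leq\ 2\max_{j\leq k}D_j.
\end{equation}
\end{lemma}
\begin{proof}
The first statement is clear for $j=1$. Assume it for $j-1$, so that $y_{j-1}$ has period $p_{j-1}/(\hat\lambda\hat\nu)$. A rise of $y_j$ starts on a (closed) rise of $y_{j-1}$ and follows it to its peak, say at time $t^*$. It then climbs a further $D_j$, and falls along a line that reaches height $z_{j-1}$ at time $t^*+D_j/(\hat\lambda\hat\nu)$.

Let $n=\lceil D_j/p_{j-1}\rceil$, and number the peaks of $y_{j-1}$ so that peak $0$ is at $t^*$. Since $p_{j-1}$ is a multiple of $D_1$, the ratio $D_j/p_{j-1}$ is not an integer. The falling line therefore lies strictly between the parallel lines through peaks $n-1$ and $n$. It meets the graph of $y_{j-1}$ exactly once, on the rise leading to peak $n$, and the fall of $y_j$ ends there. Successive peaks of $y_j$ are thus $n$ periods of $y_{j-1}$ apart, so the amplitude is $np_{j-1}=p_j$.

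If $D_j\leq p_{j-1}$, then $p_j=p_{j-1}$. Otherwise $D_j\leq p_j<D_j+p_{j-1}<2D_j$. This gives \eqref{maxbound} by induction.
\end{proof}

\paragraph{Original model.}
Let $I_j(s,t)$ be the number of all-red slots at intersection $j$ in $(s,t]$, and let $X_j(s,t)=\sum_{r=s+1}^t(u_0(r)+x_j(r)-\rho)$. Then
\begin{equation}\label{balance}
Z_j(t)-Z_j(s)=X_j(s,t)-\eps(t-s)+I_j(s,t).
\end{equation}
We need four lemmas to connect this process with the fluid model. The first one limits the time lost to switching.

\begin{lemma}\label{lem:apriori}
(i) For all $t_0\leq t$ and $b\geq1$ there is an $s\in[t_0,t]$ such that
\[
I_j(s,t)\leq(R+1)\big(2+(t-s)/b\big),
\]
and either $s=t_0$ or $Z_j(s)\leq Z_{j-1}(s)+b$.

(ii) In every steady state, almost surely,
\begin{equation}\label{apriori}
Z_j(t)\leq\frac{4j(R+1)}{\eps}+2\sum_{i=1}^j\sup_{s\leq t}\Big(|X_i(s,t)|-\frac{\eps(t-s)}{4j}\Big).
\end{equation}
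For $y,\tau\geq0$, the suprema satisfy
\begin{equation}\label{tail}
\P\Big(\sup_{s\leq t-\tau/\eps^2}\Big(|X_i(s,t)|-\frac{\eps(t-s)}{4j}\Big)>\frac y\eps\Big)\leq2\exp\Big(-\frac{y}{8j}-\frac{\tau}{(8j)^2}\Big).
\end{equation}
In particular, $\eps Z_j(0)$ has an exponentially decaying tail, uniformly in $\rho$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:stable}.
\end{proof}

We split the lost time into two parts. If $R\geq1$, let $K_j(s,t)$ and $L_j(s,t)$ be $R$ times the numbers of nonempty and of empty arterial green periods, respectively, that start in $(s,t]$. If $R=0$, let $K_j=0$ and $L_j=I_j$. In both cases, $I_j(s,t)$ and $K_j(s,t)+L_j(s,t)$ differ by at most $R$. The \emph{diffusion scaling} of a process $f$ is $t\mapsto\eps f(\lfloor t/\eps^2\rfloor)$. Under this scaling the centred sums of $u_0$ and of $x_j$ converge to independent two-sided Brownian motions $B_0$ and $B_j$, with variance parameters $\hat\lambda$ and $\hat\nu$.

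\begin{lemma}\label{lem:diffusion}
Every sequence of steady states with $\rho\uparrow1$ has a subsequence along which the diffusion scalings of $Z_j,K_j,L_j$ converge in distribution, jointly with those of the arrivals, to continuous processes $z_j,\kappa_j,\ell_j$. The vector of differences $D_j=z_j-z_{j-1}$ is stationary and nonnegative, and
\begin{equation}\label{limit}
z_j(s,t)=B_0(s,t)+B_j(s,t)-(t-s)+\kappa_j(s,t)+\ell_j(s,t).
\end{equation}
Almost surely, the following properties hold:
\begin{enumerate}
\item[(a)] $\ell_j$ increases only when $D_j=0$;
\item[(b)] $\kappa_{j-1}-\kappa_j$ is nondecreasing for $j\geq2$;
\item[(c)] all $D_j(0)$ are positive, and none of $D_2(0),\dots,D_k(0)$ is an integer multiple of $D_1(0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We work on a compact interval of scaled time. Since $I_j$ is nondecreasing, \eqref{balance} and Lemma~\ref{lem:apriori}(ii) show that the scaled $I_j$ and $Z_j$ are stochastically bounded there. During an arterial green period $Y_j$ changes by $u_0(t)-1$ per slot, and during a side green period $S_j$ changes by $x_j(t)-1$ per slot. Both quantities lie in $[0,Z_j]$. By the functional law of large numbers, the longest green period, and hence the longest cycle, is $o(\eps^{-2})$ in probability.

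We show by induction on $j$ that the scaled $Z_j$ is tight with continuous limits. Let $\omega(h)$ denote random errors, uniform over the interval, that tend to zero in probability when first $\eps\downarrow0$ and then $h\downarrow0$. For $j\geq2$, with probability tending to one, every interval $[t_0-h/\eps^2,t_0]$ contains a time $r$ with $S_{j-1}(r)=0$. At that time $Z_j(r)\geq Y_{j-1}(r)=Z_{j-1}(r)$. From \eqref{balance} and the induction hypothesis we get
\begin{equation}\label{order}
\eps Z_j(t_0)\geq\eps Z_{j-1}(t_0)-\omega(h).
\end{equation}
For $j=1$ this is trivial. Now take $t=t_0+\lfloor h/\eps^2\rfloor$ and $b=\sqrt h/\eps$ in Lemma~\ref{lem:apriori}(i). It gives $\eps I_j(s,t)\leq(R+1)(2\eps+\sqrt h)$. If $s>t_0$, then \eqref{order} and the induction hypothesis yield
\[
\eps Z_j(s)\leq\eps Z_{j-1}(s)+\sqrt h\leq\eps Z_j(t_0)+\omega(h),
\]
so $\eps I_j(t_0,s)\leq\omega(h)$ by \eqref{balance}. In either case $\eps I_j(t_0,t)\leq\omega(h)$. Hence the scaled $I_j$, $K_j$, $L_j$ and $Z_j$ are tight with continuous limits. Stationarity and \eqref{balance} pass to the limit, and \eqref{order} gives $D_j\geq0$.

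At an empty arterial green period we have $Q_j=0$, while $S_j$ consists of the arrivals in $R_2$ slots. At the start of an inserted all-red slot we have $Q_j=S_j=0$. In both cases $Z_j-Z_{j-1}\leq Q_j+S_j=o(1/\eps)$, which proves (a).

The first vehicle of a platoon at intersection $j$ is also the first of a platoon at intersection $j-1$. It waits at intersection $j$ for at most one red period, which is $o(\eps^{-2})$. Since $\kappa_{j-1}$ is continuous, $\kappa_j(s,t)\leq\kappa_{j-1}(s,t)$ for $s\leq t$. This is (b).

The increments of the $B_i$ after any time are independent of all limit processes up to that time, because the same holds for the arrivals. By \eqref{limit}, the processes $D_1$ and $D_j-nD_1$, for $j\geq2$ and $n=0,1,\dots$, are therefore continuous semimartingales. Their quadratic variations are positive multiples of $t$. By the occupation time formula, each spends zero time at $0$. Stationarity now gives (c).
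\end{proof}

From now on, $p_k$ is defined by \eqref{ceil} with $D_j=D_j(0)$, and $U$ is an independent uniform random variable on $[0,1]$.

\begin{lemma}\label{lem:average}
Along a subsequence as in Lemma~\ref{lem:diffusion},
\[
\eps S_k(0)\limdist Up_k,\qquad \eps\,\E[W_k]\to\frac{\E[p_k]}{2\hat\nu}.
\]
\end{lemma}
\begin{proof}
The processes $t\mapsto\eps Y_j(\lfloor t/\eps\rfloor)$ are tight with Lipschitz limits, since $Y_j\leq Z_j$ and $Y_j$ has increments $u_0-u_j$. Take a further subsequence along which they converge to $y_j$, jointly with the processes of Lemma~\ref{lem:diffusion}. By Skorokhod's representation we may assume almost sure convergence. On this shorter time scale, $\eps Z_j$ converges to the constant $z_j=z_j(0)$. Thus $y_{j-1}\leq y_j\leq z_j$.

An arterial green period starts with $S_j=o(1/\eps)$, which in the limit means $y_j=z_j$. It ends with $Q_j=0$, which means $y_j=y_{j-1}\leq z_j-D_j(0)$. Since $D_j(0)>0$, the scaled starts and ends of these periods stay separated. Hence $y_j$ alternates between falls with slope $\hat\lambda-1=-\hat\nu$ and rises with slope $\hat\lambda$. A green period cannot end while an upstream platoon is arriving, so no fall of $y_j$ ends in the interior of a fall of $y_{j-1}$. The $y_j$ therefore obey the fluid model.

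By Lemmas~\ref{lem:fluid} and~\ref{lem:diffusion}(c), the limit $z_k-y_k$ of the scaled side queue is a periodic sawtooth between $0$ and $p_k$. Its long-run distribution is uniform on $[0,p_k]$. Because it is a stationary process, its value at time $0$ is distributed as $Up_k$. The means converge by Lemma~\ref{lem:apriori}(ii), and \eqref{little} completes the proof.
\end{proof}

It remains to bound the largest of the $D_j(0)$.

\begin{lemma}\label{lem:max}
There is a constant $C$, depending only on $\hat\lambda$ and $R$, such that every limit in Lemma~\ref{lem:diffusion} satisfies $\E[\max_{j\leq k}D_j(0)]\leq C\log(k+1)$.
\end{lemma}
\begin{proof}
By \eqref{limit} we have $D_j(s,t)=f_j(s,t)+\ell_j(s,t)$, where
\begin{equation}\label{netput}
f_1(t)=B_0(t)+B_1(t)-t+\kappa_1(t),\qquad
f_j=B_j-B_{j-1}-\ell_{j-1}-(\kappa_{j-1}-\kappa_j),\quad j\geq2.
\end{equation}
Let $j\geq2$. If $D_j$ had no zero after time $0$, then $0\leq D_j(t)\leq D_j(0)+(B_j-B_{j-1})(0,t)$ for all $t\geq0$, by Lemma~\ref{lem:diffusion}(a) and (b). This has probability zero. By stationarity, $D_j$ also has zeros arbitrarily far in the past. Considering the last zero before $t$, we obtain
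\begin{equation}\label{loynes}
D_j(t)=\sup_{s\leq t}f_j(s,t).
\end{equation}
If $R=0$, then $\kappa_1=0$ and the same argument applies to $j=1$.

Because of \eqref{tail}, the bound \eqref{apriori} passes to the limit. This settles the cases $k\leq2$, so let $k\geq3$. For each integer $n$ the bound reads
\[
D_1(n)+D_2(n)\leq\zeta_n:=8(R+1)+2\sum_{i=1}^2\sup_{s\leq n}\Big(|(B_0+B_i)(s,n)|-\frac{n-s}8\Big),
\]
and $\E[\zeta_0]<\infty$.

We next show that $\ell_2$ grows at a positive rate. By \eqref{netput},
\[
\ell_2(n,n+1)\geq(B_1-B_2)(n,n+1)-\zeta_n.
\]
Let $\xi_n$ indicate that the right-hand side is at least $1$, so that $\ell_2(n,n+1)\geq\xi_n$. The two terms on the right are independent, and hence $\theta:=\E[\xi_0]/4>0$.

Fix $m\geq1$, and restrict the suprema in $\zeta_n$ to $s\geq n-\lceil\sqrt m\rceil$. This can only increase $\xi_n$, and it changes $\xi_n$ with probability at most $C'\mathrm e^{-c'\sqrt m}$. The modified indicators are independent within each residue class modulo $\lceil\sqrt m\rceil+1$. Hoeffding's inequality, applied to each class, gives
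\[
\P\big(\ell_2(-m,0)\leq2\theta m\big)\leq C''m\,\mathrm e^{-c''\sqrt m}.
\]
Consequently, $J=\sup_{s\leq0}\big(2\theta|s|-\ell_2(s,0)\big)$ has finite mean. Both $\theta$ and the bound on $\E[J]$ depend only on $\hat\lambda$ and $R$.

Finally, consider the Brownian queues in series of Appendix~\ref{app:brown}, with $A_i=B_{i+2}$ and input $G=\ell_2$. Denote their contents by $d_i$ and their regulators by $g_i$, where $g_0=G$. Suppose that the increments of $\ell_{i+1}$ are at least those of $g_{i-1}$, as is true for $i=1$. By Lemma~\ref{lem:diffusion}(b), the increments of $f_{i+2}$ are then at most those of $A_i-A_{i-1}-g_{i-1}$. By \eqref{loynes} and \eqref{reflect}, it follows that $D_{i+2}\leq d_i$, and that the increments of $\ell_{i+2}$ are at least those of $g_i$. Induction and Proposition~\ref{prop:robust} yield
\[
\E\Big[\max_{j\leq k}D_j(0)\Big]\leq\E[\zeta_0]+\E[J]+\frac{\hat\nu}{\theta}\,(19+3\log k).\qedhere
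\]
\end{proof}

The two main results of this section now follow.

\begin{theorem}\label{thm:sharp}
Let each side street have one flow. There are constants $c,C>0$ and $k_0$, depending only on $\hat\lambda$ and $R$, such that for all $k\geq k_0$,
\[
c\log k\ \leq\ \liminf_{\rho\uparrow1}(1-\rho)\E[W_k]\ \leq\ \limsup_{\rho\uparrow1}(1-\rho)\E[W_k]\ \leq\ C\log(k+1).
\]
The upper bound holds for all $k\geq1$.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, take a sequence that attains the $\limsup$, extract a subsequence as in Lemma~\ref{lem:diffusion}, and combine Lemma~\ref{lem:average}, \eqref{maxbound} and Lemma~\ref{lem:max}.
\end{proof}

\begin{theorem}\label{thm:exact}
Let each side street have one flow, and let $R=0$ and $\lambda=\nu$. Let $E_1,E_2,\dots$ be independent exponential random variables with mean $1$, independent of $U$, and define
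\[
\Gamma_1=E_1,\qquad\Gamma_j=\Gamma_{j-1}\lceil E_j/\Gamma_{j-1}\rceil,\quad j\geq2.
\]
Then, for every $k$, as $\rho\uparrow1$,
\[
(1-\rho)W_k\limdist U\,\Gamma_k,\qquad(1-\rho)\E[W_k]\to\tfrac12\E[\Gamma_k].
\]
\end{theorem}
\begin{proof}
Here all $\kappa_j$ vanish, and all $B_j$ have variance parameter $1/2$. By \eqref{netput} and \eqref{loynes}, the $D_j$ are the contents of Brownian queues in series with $A_0=-B_0$, $A_j=B_j$ and $G(t)=t$. Theorem~\ref{thm:burke} shows that the $2D_j(0)$ are independent exponential variables with mean $1$, whichever subsequence was chosen. Thus $2p_k$ is distributed as $\Gamma_k$. Lemma~\ref{lem:average} gives the limit of the mean, and also $\eps S_k(0)\limdist U\Gamma_k/2$.

Side vehicles arrive according to a Poisson process and leave in order of arrival, and their delays do not depend on later side arrivals. By the distributional form of Little's law \cite{keilson}, the number present at an arbitrary instant is Poisson with random mean $\nu W_k$. This number differs from $S_k$ by at most the arrivals in one slot. Hence $\eps\nu W_k$ has the same limit as $\eps S_k(0)$.
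\end{proof}

\begin{remark}
The number of arterial vehicles that pass intersection $j$ in $t$ slots differs from a Poisson count by $Y_j(0)-Y_j(t)$. By Lemma~\ref{lem:apriori}, its variance is asymptotic to $\lambda t$. All intersections therefore have the same arrival rates, long-run variances, headways and all-red times. By Theorem~\ref{thm:lower}, no function of these quantities approximates the mean side-street delays at all intersections within a constant factor. The same applies to a batch-arrival model with finite mean delay whose parameters do not depend on the position along the road.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection*{Example 1: The error of the formula for an isolated intersection}

Take the setting of Theorem~\ref{thm:exact}. For $k=1$ the limit $U\Gamma_1$ is that of \cite[Theorem~3.4]{boon}, with mean $1/2$. Hence $\E[\Gamma_k]$ is the factor by which the formula for an isolated intersection underestimates the HT mean delay in side street $k$. For the second intersection,
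\[
\E[\Gamma_2]=\sum_{n\geq0}\E\big[E_1\mathbf 1\{E_2>nE_1\}\big]=\sum_{n\geq0}\frac1{(n+1)^2}=\frac{\pi^2}6.
\]
A single upstream signal thus raises the mean delay by about $64\%$. In general, \eqref{maxbound} gives $H_k\leq\E[\Gamma_k]\leq2H_k$, where $H_k=1+\frac12+\dots+\frac1k$. At the eleventh intersection the factor exceeds $3$.

The divergence is confined to the side streets. Since $Q_k=Z_k-Z_{k-1}+S_{k-1}-S_k$, the scaled mean waiting time of arterial vehicles at intersection $k\geq2$ tends to $1-\frac12\E[\Gamma_k-\Gamma_{k-1}]$, which is at most $1$.

\subsection*{Example 2: Comparison with a fixed-cycle plan}

Let $N$, $R$ and $\rho<1$ be arbitrary. Give all intersections a fixed cycle of length $c_0=\lceil2(R+2)/\eps\rceil$, synchronised in the shifted clocks. Assign $\lceil(\lambda+\eps/4)c_0\rceil$ green slots to the arterial. This leaves at least $(\nu+\eps/4)c_0$ green slots for the side street. Arterial vehicles now wait only at the first intersection.

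Any $n$ consecutive slots contain at least $(\nu+\eps/4)n-c_0$ side green slots, and the analogous bound holds for the arterial. Each queue is therefore at most $c_0+1$ plus the maximum of a random walk with drift at most $-\eps/4$ and step variance at most $1$. By Kingman's inequality \cite{kingman}, a random walk with drift $-a<0$ and step variance $\sigma^2$ has mean maximum at most $\sigma^2/(2a)$. So every mean queue length is at most $(2R+8)/\eps$, for all $k$. By Theorem~\ref{thm:lower}, at any fixed load, exhaustive control gives a mean delay $\E[W_k]$ that is larger than under this plan by a factor of order at least $\log k$.

\section{Conclusions and topics for future research}

In the model studied here, exhaustive control makes side-street delays grow at least logarithmically along a one-way arterial, at every positive load. For side streets with one flow, the HT scaling $1/(1-\rho)$ of \cite{boon} survives at every intersection, but its coefficient has exact order $\log k$. Several questions remain open.
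\begin{itemize}
\item Our matching upper bound lets $\rho\uparrow1$ for fixed $k$. We have not proved an upper bound of order $\log k$ at a fixed load.
\item For positive all-red times or unequal loads, we have found the order of the HT delay, but not its distribution.
\item The proofs use that platoons are never split. Random headways, turning traffic and maximum green times can split them, and our results do not cover these cases. It would be useful to know how much splitting keeps the delays bounded along the road.
\end{itemize}

\appendix
\section{Proof of stability}\label{app:stable}

Both proofs in this appendix use the same decomposition. Fix $j$, $t_0\leq t$ and $b\geq1$. Let $s$ be the last time in $[t_0,t]$ at which a side green period of intersection $j$ ends with $Q_j<b$, and let $s=t_0$ if there is no such time. Cut $(s,t]$ into \emph{pieces} at the ends of the side green periods. Every piece except the first and the last starts with at least $b$ waiting arterial vehicles, and serves them all. Hence there are at most $2+(t-s)/b$ pieces. Each contains at most $R+1$ all-red slots.

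\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Start all intersections empty at time $t_0$, at the end of a side green period. Let $\bar S_j$ be the longest side queue at intersection $j$. Every piece starts with empty side queues, and a flow that has not yet emptied is served in every green slot. So the number of side green slots in a piece, plus the value of $\bar S_j$ at its end, is at most the largest number of arrivals in a single side flow during the piece.

Divide time into blocks of $n$ slots, and let $\chi$ be the largest number of arrivals in a single side flow during a block. As $n\to\infty$ we have $\E[\chi]/n\to\nu$. Choose first $n$, then $a$, and then $b>n$, such that
\[
\E[\chi+(\chi-a)^+]\leq(\nu+\eps/3)n,\qquad(a+R+1)/b\leq\eps/3.
\]
A block meets at most two pieces. If it meets two, we bound its second contribution by $a+(\chi-a)^+$. Since $Y_j(s)\leq Y_{j-1}(s)+b$, we obtain $Y_j(t)+\bar S_j(t)\leq Y_{j-1}(s)+\Psi_{s,t}$, where
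\[
\Psi_{s,t}=b+(a+R+1)\Big(2+\frac{t-s}b\Big)+\sum_{r=s+1}^t(u_0(r)-1)+\sum_{\text{blocks meeting }(s,t]}\big(\chi+(\chi-a)^+\big).
\]
For deterministic $s$ and $t$, this is a sum of independent terms with finite exponential moments and with drift at most $-\eps/3$ per slot. For each sufficiently small $\gamma>0$, therefore, $\E[\mathrm e^{2\gamma\Psi_{s,t}}]$ decays geometrically in $t-s$. By the Cauchy--Schwarz inequality,
\[
\E\big[\mathrm e^{\gamma(Y_j(t)+\bar S_j(t))}\big]\leq\sum_{s=t_0}^t\E\big[\mathrm e^{2\gamma Y_{j-1}(s)}\big]^{1/2}\,\E\big[\mathrm e^{2\gamma\Psi_{s,t}}\big]^{1/2}.
\]
By induction on $j$, all queue lengths have an exponential moment that is bounded in $t$. The laws of the chain are thus tight, and any limit point of their Ces\`aro averages is a stationary distribution.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
Part (i) follows from the decomposition, because $Z_j=Y_{j-1}+Q_j\leq Z_{j-1}+Q_j$ at the end of a side green period. For part (ii), take $b=2(R+1)/\eps$. By \eqref{balance},
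\[
0\leq Z_j(t)\leq Z_j(s)+X_j(s,t)-\eps(t-s)/2+2(R+1).
\]
In a steady state, the right-hand side evaluated at $s=t_0$ tends to $-\infty$ in probability as $t_0\to-\infty$. The second alternative of (i) therefore holds with probability tending to one. Hence, almost surely,
\[
Z_j(t)\leq\frac{4(R+1)}\eps+\sup_{s\leq t}\big(Z_{j-1}(s)+X_j(s,t)-\eps(t-s)/2\big).
\]
Iterating this inequality gives
\[
Z_j(t)\leq\frac{4j(R+1)}\eps+\sup_{s_0\leq\dots\leq s_j=t}\Big(\sum_{i=1}^jX_i(s_{i-1},s_i)-\frac{\eps(t-s_0)}2\Big).
\]
Write $X_i(s_{i-1},s_i)=X_i(s_{i-1},t)-X_i(s_i,t)$ and divide the drift equally among the $2j$ terms. This gives \eqref{apriori}.

Finally, let $\gamma=\eps/(8j)$. Since $\rho(\mathrm e^{\pm\gamma}-1\mp\gamma)\leq\gamma^2$, the processes $\exp(\pm\gamma X_i(t-n,t)-\gamma^2n)$, $n\geq0$, are supermartingales. The maximal inequality for nonnegative supermartingales yields \eqref{tail}.
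\end{proof}

\section{Brownian queues in series}\label{app:brown}

A continuous net input $f$ on $\mathbb R$ generates a \emph{content} $d$ and a \emph{regulator} $g$ through
\begin{equation}\label{reflect}
d(t)=\sup_{s\leq t}f(s,t),\qquad g(s,t)=d(s,t)-f(s,t)=\Big(-d(s)-\min_{s\leq r\leq t}f(s,r)\Big)^+,
\end{equation}
provided that the supremum is finite. These formulas show that lowering the increments of $f$ lowers $d$ and raises the increments of $g$ (cf.\ \cite{kellawhitt}).

Let $A_0,A_1,\dots,A_n$ be independent, driftless, two-sided Brownian motions with variance parameter $\sigma^2$, and let $G$ be continuous and nondecreasing. The \emph{Brownian queues in series with input $G$} are defined by setting $g_0=G$ and letting $d_i=d_i^G$ and $g_i$ be generated by $A_i-A_{i-1}-g_{i-1}$. For $G(t)=\theta t$ we write $d_i^\theta$. We use the following consequence of the Brownian version of Burke's theorem.

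\begin{theorem}[Harrison and Williams \cite{hw}; see also O'Connell and Yor \cite{oy}]\label{thm:burke}
For $\theta>0$, the variables $d_1^\theta(0),\dots,d_n^\theta(0)$ are independent and exponentially distributed with mean $\sigma^2/\theta$.
\end{theorem}

The next result extends the resulting logarithmic bound to inputs that are not linear. The path exchange in its proof is a standard tool in last-passage percolation (see, e.g., \cite{cator}).

\begin{proposition}\label{prop:robust}
Let $\theta>0$, and let $J\geq0$ be a random variable such that $G(s,0)\geq2\theta|s|-J$ for all $s\leq0$. Then, whatever the dependence between $G$ and the $A_i$,
\[
\E\Big[\max_{i\leq n}d_i^G(0)\Big]\leq\E[J]+\frac{\sigma^2}\theta(19+3\log n).
\]
\end{proposition}
\begin{proof}
Put $w_i=d_1+\dots+d_i$ and $w_0=0$. Since $w_{i-1}(s,t)=(A_{i-1}-A_0+g_{i-1}-G)(s,t)$, we have
\[
w_i(t)=\sup_{s\leq t}\big(w_{i-1}(s)+(A_i-A_0-G)(s,t)\big).
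\]
Writing $w_i^G$ for $w_i(0)$ and iterating, we find
\[
w_i^G=\max_{s\leq0}\big(F_i(s)-G(s,0)\big),\qquad
F_i(s)=\max_{s=s_0\leq\dots\leq s_i=0}\ \sum_{l=1}^iA_l(s_{l-1},s_l)-A_0(s,0).
\]
All contents are finite and the maxima are attained, because $F_i(s)=o(|s|)$ as $s\to-\infty$.

For $i\geq2$ and $s'\leq s\leq0$ we have
\begin{equation}\label{cross}
F_i(s)+F_{i-1}(s')\leq F_{i-1}(s)+F_i(s').
\end{equation}
To see this, take optimal sequences $(s_l)$ for $F_i(s)$ and $(s'_l)$ for $F_{i-1}(s')$. Since $s'_0\leq s_0$ and $s'_{i-1}=0\geq s_{i-1}$, there is an $l\in\{1,\dots,i-1\}$ with $s'_{l-1}\leq s_{l-1}\leq s_l\leq s'_l$. Exchanging the two sequences from index $l$ onwards gives admissible sequences for the right-hand side, with the same total.

Now let $s$ attain $w_i^G$ and let $s'$ attain $w_{i-1}^{\theta/3}$. If $s'\leq s$, then \eqref{cross} gives $w_i^G+w_{i-1}^{\theta/3}\leq w_{i-1}^G+w_i^{\theta/3}$, that is, $d_i^G(0)\leq d_i^{\theta/3}(0)$. If instead $|s'|<|s|$, we add the inequalities
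\[
w_i^G\leq w_i^\theta-\theta|s|+J,\qquad w_{i-1}^{\theta/3}\leq w_{i-1}^\theta+\theta|s'|,
\]
and obtain $d_i^G(0)\leq w_i^G\leq J+2w_i^\theta-w_{i-1}^{\theta/3}$. For $i=1$ it is immediate that $d_1^G(0)\leq J+d_1^{\theta/3}(0)$. In all cases,
\[
\max_{i\leq n}d_i^G(0)\leq J+\max_{i\leq n}d_i^{\theta/3}(0)+\max_{i\leq n}\big(2w_i^\theta-w_{i-1}^{\theta/3}\big)^+.
\]
Let $\mu=\sigma^2/\theta$. By Theorem~\ref{thm:burke}, the middle term has mean at most $3\mu(1+\log n)$. For the last term, write
\[
2w_i^\theta-w_{i-1}^{\theta/3}=\big(2w_i^\theta-\tfrac52\mu i\big)+\big(\tfrac52\mu(i-1)-w_{i-1}^{\theta/3}\big)+\tfrac52\mu.
\]
By the same theorem, the two brackets are random walks with drift $-\mu/2$ and step variances $4\mu^2$ and $9\mu^2$. Kingman's inequality bounds their mean maxima by $4\mu$ and $9\mu$. The last term thus has mean at most $16\mu$, which completes the proof.
\end{proof}

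\end{document}
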